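# Strong monotonicity of operators with a common zero: when a Hadamard metric exists and when it can be flat

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finitely many vector fields (at least one) and self-mappings of $\mathbb R^n$, $n\ge2$, having a common zero and fixed point. We ask for a single metric in which the fields are strongly monotone and the mappings are contractions. For locally Lipschitz data that are directionally differentiable at the common solution, a Hadamard metric of this kind, of Hölder type at the solution, exists if and only if the products of the flows and mappings are exponentially stable on bounded sets. For $C^1$ data we prove a flattening theorem: if some complete Riemannian metric works, then so does the Euclidean metric after one global smooth change of variables. Flattening fails for Lipschitz fields, and it fails for smooth fields that are merely monotone.

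**Keywords:** Zero point problem · Strongly monotone operator · Converse contraction theorem · Hadamard spaces

**Mathematics Subject Classification** 47H05 · 47H09 · 53C23 · 93D30

## 1 Introduction

Monotone vector fields on Riemannian manifolds were studied by Németh (1999), and monotone operators on Hadamard spaces by Khatibzadeh and Ranjbar (2017). Given such operators $A_1,\dots,A_N$ and a nonexpansive mapping $T$, the common solution problem is to find $x$ such that
$$0\in A_ix\quad(i=1,\dots,N),\qquad Tx=x. \tag{1.1}$$
A standard reason for posing (1.1) in a Hadamard space is that a nonmonotone problem may become monotone when the metric is changed (da Cruz Neto et al. 2006). Juagwon and Phuengrattana (2023) couple (1.1) with an equilibrium problem. They test their algorithm on a nonconvex example in which one metric on $\mathbb R^2$ serves all the data at once. That metric is flat, since it has the form
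$$d(x,y)=|\Psi x-\Psi y|,\qquad \Psi(x_1,x_2)=(x_1,\,x_1^2-x_2). \tag{1.2}$$
This raises two questions. Which families of operators become monotone in a single Hadamard metric? Does curvature achieve more than a change of variables such as (1.2)?

For a single object there are several converse theorems. Meyers (1967) remetrized a stable mapping into a contraction. Lohmiller and Slotine (1998) and Giesl (2015) constructed Riemannian contraction metrics for one stable vector field, and Kvalheim and Sontag (2025) linearized such a field globally by a homeomorphism. Boumal et al. (2026) showed that smooth Polyak–Łojasiewicz functions on $\mathbb R^n$ are geodesically convex in some complete metric.

For families, stability under switching gives a common Lyapunov function (Lin et al. 1996; Dayawansa and Martin 1999; Cai et al. 2007). Grüne et al. (1999) turned such a function into the Euclidean norm by a change of variables when $n\ne4,5$. These results control the distance to the solution. Monotonicity requires control of the distance between any two trajectories.

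In this paper, we answer both questions for strongly monotone fields and strict contractions with a common solution.

1. For $C^1$ data, if any complete Riemannian metric works, then a metric $|\Psi x-\Psi y|$ works, with $\Psi$ a smooth diffeomorphism of $\mathbb R^n$. This happens exactly when the family is stable under switching and its linearizations have a common quadratic Lyapunov function (Theorem 3.4).
2. For locally Lipschitz data that are directionally differentiable at the solution, exponential stability under switching is equivalent to the existence of a Hadamard metric of Hölder type at the solution. The metric can be taken smooth except for one cone point (Theorem 3.5).
3. For some pairs of Lipschitz fields, that singularity cannot be removed even by a homeomorphism (Theorem 3.7). For merely monotone fields, curvature can be indispensable even when the data are smooth (Example 4.3).

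The first result is the main one. Its proof enlarges a convex Euclidean domain through one small window of directions at a time. The amount gained through a window does not depend on the distortion created earlier. Our constructions use the solution, so they describe the scope of the theory and are not algorithms.

## 2 Preliminaries

Throughout, $n\ge2$ and $\mathbb S$ is the unit sphere of $\mathbb R^n$. We write $x=e^s\theta$ with $\theta\in\mathbb S$, and $\{s\le c\}$ denotes the closed ball of radius $e^c$. A *Hadamard metric* is a complete CAT(0) metric. All metrics induce the usual topology.

**Assumption 2.1** The vector fields $V_1,\dots,V_N$ ($N\ge1$) and the self-mappings $T_1,\dots,T_m$ ($m\ge0$) of $\mathbb R^n$ are locally Lipschitz, and $V_i(0)=T_j(0)=0$.

We call such a family a *system*. Let $\varphi_i^t$ be the flow of $\dot x=-V_i(x)$. A *product* $S$ is a finite, possibly empty, word in the letters $\varphi_i^t$ ($t\ge0$) and $T_j$. Its length $|S|$ is the sum of the times plus the number of letters $T_j$.

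**Definition 2.2** Suppose that the flows exist for all $t\ge0$.

(i) The system is *stable* if there is $\lambda>0$ such that, for each $r$ and some $C_r$, we have $|Sx|\le C_re^{-\lambda|S|}|x|$ for all products $S$ and all $|x|\le r$.

(ii) A metric $d$ is *contracting* if there is $\mu>0$ such that $d(Sx,Sy)\le e^{-\mu|S|}d(x,y)$ for all $S,x,y$.

For $C^1$ data and a complete Riemannian metric, (ii) means that $\langle\nabla_vV_i,v\rangle\ge\mu|v|^2$ and $\|DT_j\|\le e^{-\mu}$. That is, the fields are strongly monotone and the mappings are contractions.

In a Hadamard space $X$, put
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d(a,y)^2+d(b,x)^2-d(a,x)^2-d(b,y)^2\big).$$
This is at most $d(a,b)d(x,y)$. The dual $X^*$ of Kakavandi and Amini (2010) consists of the classes $[t\overrightarrow{ab}]$, which act on $\overrightarrow{xy}$ by $t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. An operator $A:X\rightrightarrows X^*$ is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ on its graph. Its resolvent is $J_\gamma x=\{z:[\gamma^{-1}\overrightarrow{zx}]\in Az\}$. The *range condition* says that $J_\gamma x\neq\emptyset$ for all $x$ and $\gamma>0$.

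**Lemma 2.3** *Let $\psi:\mathbb R\to\mathbb R$ be smooth and convex, with $\psi'=k>0$ near $-\infty$. The length metric $d$ with density $e^{\psi(\log|x|)}$, taken to be $0$ at the origin, is a Hadamard metric. Near $0$, $d(x,0)$ is a constant multiple of $|x|^{k+1}$.*

*Proof* Off the origin the metric is $dr^2+w(r)^2g_{\mathbb S}$, where $w=e^{\psi+s}$ and $dr=w\,ds$. Thus $w'=1+\psi'\ge1$ and $w''\ge0$, so the curvatures $-w''/w$ and $(1-w'^2)/w^2$ are nonpositive. Near $0$ the space is the Euclidean cone over the sphere of radius $k+1$. That sphere is CAT(1), so the cone is CAT(0). Finally, a complete, simply connected, locally CAT(0) space is CAT(0). For the last two facts see Bridson and Haefliger (1999, II.3.14 and II.4.1). □

**Lemma 2.4** *Let $\Psi$ be a local diffeomorphism into $\mathbb R^n$, defined near a smooth closed $n$-ball $\Omega$. If $\Psi$ maps $\partial\Omega$ diffeomorphically onto the boundary of a convex body $K$, then it maps $\Omega$ diffeomorphically onto $K$.*

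*Proof* The Jacobian has constant sign. By degree, interior points of $K$ have one preimage and exterior points have none. Since $\Psi$ is open, no interior point of $\Omega$ is mapped to $\partial K$. □

For a smooth map $\Psi$ into $\mathbb R^n$ and a $C^1$ field $V$, put
$$Q(\Psi,V)(v)=\langle D(D\Psi\cdot V)v,\;D\Psi v\rangle .$$
This is half the Lie derivative along $V$ of the pulled-back Euclidean metric, so it can be computed in any coordinates. For a function $b$,
$$Q(\Psi,bV)(v)=b\,Q(\Psi,V)(v)+db(v)\,\langle D\Psi V,D\Psi v\rangle. \tag{2.1}$$
For a fixed $\mu>0$, we call $\Psi$ *good* at a point if $Q(\Psi,V_i)(v)>\mu|D\Psi v|^2$ there for all $i$ and all $v\ne0$. Then $D\Psi$ is invertible, and the derivative of each $\Psi_*V_i$ has symmetric part greater than $\mu I$. Multiplying $\Psi$ by a positive constant preserves goodness.

## 3 Main results

We need three lemmas. The first adapts the converse Lyapunov arguments cited in Sect. 1 and the change of variables of Grüne et al. (1999).

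**Lemma 3.1** *Let the system be stable. Let $L_0$ be positively homogeneous of degree one, and positive and smooth off $0$. Suppose that, for some $c>0$, near $0$,*
$$dL_0(V_i)\ge cL_0,\qquad L_0\circ T_j\le(1-c)L_0. \tag{3.1}$$
*Then there is a homeomorphism $\Phi$ of $\mathbb R^n$ that is a smooth diffeomorphism off $0$ and equals $|x|x/L_0(x)$ near $0$, such that the system pulled back by $\Phi$ is locally Lipschitz and satisfies*
$$\langle V_i(x),x\rangle>0,\qquad |T_jx|<|x|\qquad(x\ne0). \tag{3.2}$$
*Near $0$ it satisfies (3.1) with $|x|$ in place of $L_0$.*

*Proof* Write $B_r=\{L_0\le r\}$, and choose $r_0$ so that (3.1) holds on $B_{3r_0}$. The sets $B_r$ with $r\le2r_0$ are invariant under all products. Define
$$W(x)=\sup_S e^{|S|}\,(L_0(Sx)-r_0)_+ .$$
On a bounded set, stability shows that only products of bounded length contribute, and these are uniformly Lipschitz there. So $W$ is locally Lipschitz. Moreover $W\ge(L_0-r_0)_+$, $W=0$ on $B_{r_0}$, and $W\circ S\le e^{-|S|}W$.

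The function $L_1=W+\min(L_0,2r_0)$ is proper and equals $L_0$ on $B_{r_0}$. Outside $B_{r_0/4}$, both $L_1-L_1\circ T_j$ and, almost everywhere, $dL_1(V_i)$ are bounded below by a positive constant.

Mollify $L_1$ on a locally finite cover and patch with a partition of unity, leaving it unchanged on $B_{r_0/2}$ (Wilson 1969). Since the $V_i$ are continuous, sufficiently fine mollification preserves half of these lower bounds. We obtain a proper function $L$, positive and smooth off $0$, with $dL(V_i)>0$ and $L\circ T_j<L$ there. In particular, $L$ has no critical point off $0$.

Choose a smooth field $E$ on $\mathbb R^n\setminus\{0\}$ with $dL(E)=L$ and $E(x)=x$ near $0$. It is complete because $L$ is proper. Fix a very negative $s_0$, and let $\Phi(e^s\theta)$ be the image of $e^{s_0}\theta/L_0(\theta)$ under the flow of $E$ at time $s-s_0$. Then $L\circ\Phi=|x|$, which gives the inequalities. Near $0$, the maps $\Phi^{\pm1}$ have bounded first derivatives and second derivatives $O(1/|x|)$. Since $V_i(x)=O(|x|)$, the new system is locally Lipschitz. □

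In the next two lemmas the fields are $C^1$ and $\mu>0$ is fixed. Write $V_i=a_i\partial_s+X_i$, with $X_i$ tangent to $\mathbb S$. A smooth function $\tau$ on $\mathbb S$ defines the *leaf* $s=\tau(\theta)$, which bounds a closed ball $\Omega_\tau$. In the coordinates $(\sigma,\theta)$, where $\sigma=s-\tau(\theta)$,
$$V_i=b_i\partial_\sigma+X_i,\qquad b_i=a_i-d\tau(X_i).$$
We write tangent vectors as $v=(v_\sigma,\vartheta)$.

**Lemma 3.2** *Let $b_i>0$ on the leaf $\sigma=0$. Let $\Psi_0,\Psi_1$ be smooth maps near the leaf that agree on it and are good on it. Suppose that on the leaf $E_0=\partial_\sigma\Psi_1-\partial_\sigma\Psi_0$ is normal to the common image, and that $\langle E_0,\partial_\sigma\Psi_0\rangle>0$. Then, for all small $\omega>0$, there is a smooth map that is good on $|\sigma|\le\omega$, equals $\Psi_0$ for $\sigma\le-\omega$, and equals $\Psi_1$ for $\sigma\ge\omega$.*

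*Proof* Write $\Psi_1-\Psi_0=\sigma E$ and $\Psi_\lambda=\Psi_0+\lambda\sigma E$. Take a smooth convex function $k_1$ equal to $\sigma_+$ for $|\sigma|\ge1$, with $k_1''>0$ on $(-1,1)$. Set $k(\sigma)=\omega k_1(\sigma/\omega)$ and $\widehat\Psi=\Psi_0+kE$.

At a point with $|\sigma|\le\omega$, put $\lambda=k'(\sigma)\in[0,1]$. Then
$$D\widehat\Psi=D\Psi_\lambda+O(\omega),\qquad D^2\widehat\Psi=D^2\Psi_\lambda+k''E\,d\sigma^2+O(\omega).$$
The hypotheses on $E_0$ give $\langle E,D\widehat\Psi v\rangle=e\,v_\sigma+O(\omega)|v|$, with $e$ bounded below by a positive constant. Let $R(\Psi)(v)=Q(\Psi,V_i)(v)-\mu|D\Psi v|^2$. Since $0\le k''=O(1/\omega)$, we get, for some $c>0$,
$$R(\widehat\Psi)(v)\ge R(\Psi_\lambda)(v)+ck''v_\sigma^2-O(\omega)|v|^2 .$$

On the leaf, $R(\Psi_\lambda)$ is positive definite for $\lambda$ near $0$ or $1$. Its restriction to $v_\sigma=0$ is affine in $\lambda$, and hence positive definite for all $\lambda\in[0,1]$. When $\lambda$ stays in a compact subset of $(0,1)$, we have $k''\to\infty$ uniformly as $\omega\to0$. So the right side is positive definite for small $\omega$. □

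For $\Lambda\ge1$, call $\tau$ *$\Lambda$-regular* if, on $0\le\sigma\le1/\Lambda$ and for all $i$,
$$b_i\ge1/\Lambda,\qquad |D\log b_i|,\ |X_i|,\ |DX_i|\le\Lambda ,$$
with norms taken in $d\sigma^2+g_{\mathbb S}$.

A *convex chart over $\tau$* is a smooth map $\Psi$, defined near $\Omega_\tau$, with the following properties:

- $\Psi$ is good on $\Omega_\tau$.
- $\Psi$ maps the leaf diffeomorphically onto the smooth, positively curved boundary of a convex body.
- The outer unit normal, as a function of $\theta$, is isotopic to the identity of $\mathbb S$.

For $q\in\mathbb S$ and $A\ge1$, let $M=M_{q,A}$ be the conformal map of $\mathbb S$ that multiplies the stereographic coordinate centred at $q$ by $A$. Define the window and the bump by
$$U=\{\theta:\langle M\theta,q\rangle\ge-\tfrac12\},\qquad \chi_q(\theta)=\langle M\theta,q\rangle_+^3 .$$
Then $\chi_q\in C^2$, and $|dM\vartheta|\ge(A/4)|\vartheta|$ on $U$.

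The point of the next lemma is that $h_0$ does not depend on the chart.

**Lemma 3.3** *Let $A\ge4\Lambda$. There is $h_0>0$, depending only on $n,\Lambda,A,\mu$, with the following property. Let $\Psi$ be a convex chart over a $\Lambda$-regular $\tau$. Let $q\in\mathbb S$, $0<h\le h_0$ and $\eta,B>0$. Then there are $\sigma_1\in(0,\eta)$ and a convex chart $\Psi'$ over a smooth $\tau'>\tau+\sigma_1$ such that:*

(i) $\|\tau'-\tau-h\chi_q\|_{C^2}<\eta$;

(ii) *$\Psi'=\Psi$ on $\Omega_{\tau-\eta}$;*

(iii) *$\Psi'$ maps the leaf $\tau+\sigma_1$ diffeomorphically onto a sphere about $0$ of radius at least $B$, and $|D\Psi'v|\ge B|v|$ on that leaf.*

*Proof* **Step 1: a model outside the body.** Let $\Gamma(\theta)=\Psi(0,\theta)$ in the coordinates $(\sigma,\theta)$, and let $\nu(\theta)$ be the outer normal. Choose a smooth isotopy $M_u$ and a cutoff $\beta(u)$ such that $(M_u,\beta)=(\nu,1)$ for $u\le0$ and $(M_u,\beta)=(M,0)$ for $u\ge1$. Choose $c\in(0,1]$ with
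$$\langle d\nu\,\vartheta,d\Gamma\vartheta\rangle\ge c|\vartheta|^2,\qquad |dM_u\vartheta|^2\ge c|\vartheta|^2\quad\text{for all }u.$$
For a large $\rho_1$, put $\rho_2=\rho_1^2$ and
$$H(\rho,\theta)=\beta(u)\Gamma(\theta)+\rho M_u(\theta),\qquad u=\frac{\log\rho}{\log\rho_1}-1 .$$
Thus $H=\Gamma+\rho\nu$ for $\rho\le\rho_1$, a formula we also use for $\rho$ near $0$, and $H=\rho M$ for $\rho\ge\rho_2$.

Let $\gamma=\Lambda^2/c$. Choose a smooth $p(\rho)>0$ such that

- $p=(1+\rho)^\gamma$ for $\rho\le4\rho_2$;
- $\rho p'/p\ge\frac12$ for $\rho\ge4\rho_2$;
- $p=c_1\sqrt\rho$ for $\rho\ge5\rho_2$, with some $c_1>0$.

We claim that, for $v=(\alpha,\vartheta)\ne0$ in the coordinates $(\rho,\theta)$,
$$\frac{Q(H,p\partial_\rho)(v)}p=\frac{p'}p\,\alpha\langle H_\rho,DHv\rangle+\langle DH_\rho v,DHv\rangle>\Lambda|\vartheta|\,|\langle H_\rho,DHv\rangle| \tag{3.3}$$
whenever $0\le\rho\le4\rho_2$, or $\rho\ge4\rho_2$ and $\theta\in U$.

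For $\rho\le\rho_1$ we have $\langle H_\rho,DHv\rangle=\alpha$. The left side is at least $\gamma\alpha^2/(1+\rho)+c(1+\rho)|\vartheta|^2$, which is positive and at least $2\Lambda|\alpha||\vartheta|$.

For $\rho_1\le\rho\le4\rho_2$, write $\alpha=\rho\alpha'$. As $\rho_1\to\infty$, uniformly,
$$H_\rho=M_u+o(1),\quad \rho H_{\rho\rho}=o(1),\quad \rho^{-1}d_\theta H=dM_u+o(1),\quad d_\theta H_\rho=dM_u+o(1).$$
After division by $\rho$, the two sides of (3.3) are $\gamma\alpha'^2+|dM_u\vartheta|^2$ and $\Lambda|\alpha'||\vartheta|$, up to errors $o(\alpha'^2+|\vartheta|^2)$. So (3.3) holds for large $\rho_1$.

For $\rho\ge4\rho_2$ and $\theta\in U$, it follows from $\frac12\alpha'^2+|dM\vartheta|^2>|\alpha'||dM\vartheta|$ and $|dM\vartheta|\ge\Lambda|\vartheta|$. We now fix a large $\rho_1$.

**Step 2: a thin layer.** Let $t(\rho)=\int_0^\rho d\rho'/p(\rho')$. For small $\varepsilon>0$, identify $\rho$ with $\sigma$ by $\sigma=\varepsilon t(\rho)$. Take a cutoff $\beta_1(\rho)$ equal to $1$ near $0$ and to $0$ for $\rho\ge1$, and set
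$$\Psi_1(\sigma,\theta)=H(\rho,\theta)+\sigma\beta_1(\rho)\,\partial_\sigma\Psi(0,\theta).$$
In the coordinates $(\rho,\theta)$, on $\rho\le5\rho_2$, we have $\Psi_1=H+O(\varepsilon)$ in $C^2$, and
$$\varepsilon V_i=b_i\,p\,\partial_\rho+\varepsilon X_i,\qquad \partial_\rho\log b_i=O(\varepsilon),\qquad |d_\theta\log b_i|\le\Lambda .$$
By (2.1), (3.3) and compactness, $\varepsilon Q(\Psi_1,V_i)$ is uniformly positive definite for small $\varepsilon$ on
$$\{0\le\rho\le4\rho_2\}\ \cup\ \{0\le\rho\le5\rho_2,\ \theta\in U\}.$$
So $\Psi_1$ is good on this set.

**Step 3: the far part of the window.** For $\rho\ge5\rho_2$ we have $t=t_0+2\sqrt\rho/c_1$ with a constant $t_0$. There $\Psi_1$ is a constant multiple of $F=\varsigma^2M(\theta)$, where $\varsigma=\sigma-\varepsilon t_0>0$. Put $\zeta=\varsigma\,dM\vartheta$. Then
$$DFv=\varsigma(2v_\sigma M+\zeta),\qquad DF\,V_i=2\varsigma b_iM+\varsigma^2dM\,X_i .$$
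Differentiating the second expression gives
$$Q(F,V_i)(v)=\varsigma b_i\Big[4v_\sigma^2+4v_\sigma\varsigma\,d_\theta\log b_i(\vartheta)+2|\zeta|^2+O(\varsigma)(v_\sigma^2+|\zeta|^2)\Big].$$
For $0\le\sigma\le1/\Lambda$, the implied constant depends only on $n,\Lambda,A$.

On $U$ we have $|\varsigma\,d_\theta\log b_i(\vartheta)|\le|\zeta|$. Also $4v_\sigma^2-4|v_\sigma||\zeta|+2|\zeta|^2\ge\frac14(4v_\sigma^2+|\zeta|^2)$. Hence
$$Q(F,V_i)(v)\ge\frac{b_i}{\varsigma}\Big(\frac14-O(\varsigma)\Big)|DFv|^2 .$$
Choose $h_0\le1/(3\Lambda)$ so that this coefficient exceeds $\mu$ for $0<\varsigma\le3h_0$. This choice involves only $n,\Lambda,A,\mu$. For small $\varepsilon$, the map $\Psi_1$ is then good where $\rho\ge5\rho_2$, $\theta\in U$ and $\sigma\le2h_0$.

**Step 4: a convex cut.** Put $R=(c_1h/(2\varepsilon))^2$ and
$$K'=\{y:\ R^{-1/6}|y|^{7/6}-\langle y,q\rangle\le2\rho_2\}.$$
This convex body contains $0$ in its interior. Its boundary is smooth and positively curved, since the defining function has positive definite Hessian off $0$.

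In a direction $e\in\mathbb S$, put $\xi=\langle e,q\rangle$ and $\delta=2\rho_2/R$. The radial function of $K'$ is $\varrho=Rz^6$, where $z>0$ solves
$$\xi=z-\delta z^{-6}.$$
Thus $\xi_+<z\le\xi_++\delta^{1/7}$ and $\varrho=2\rho_2/(z-\xi)$. For small $\varepsilon$ it follows that $\varrho>\rho_2$ everywhere, and that $\varrho\le4\rho_2$ where $\xi\le-\frac12$. Define
$$\tau'(\theta)=\tau(\theta)+\varepsilon\,t(\varrho(M\theta)).$$

Write $t(\rho)=2\sqrt\rho/c_1+t_1(\rho)$, where $t_1$ is constant for $\rho\ge5\rho_2$. Then
$$\tau'-\tau=hz^3+\varepsilon\,t_1(\varrho),\qquad \xi=\langle M\theta,q\rangle .$$
The relation $\xi=(\varrho/R)^{1/6}-2\rho_2/\varrho$ shows that $\varrho(\xi)$ has bounded first and second derivatives where $\rho_2\le\varrho\le5\rho_2$. So the last term tends to $0$ in $C^2$ as $\varepsilon\to0$.

Implicit differentiation gives $0<z'\le1$ and $|z''|\le7/z$. Therefore $|(z^3)'|\le3z^2$ and $|(z^3)''|\le27z$, and both are small wherever $\xi_+$ and $\delta$ are small. Where $\xi$ is bounded below by a positive number, $z\to\xi$ smoothly. Hence $z^3\to\xi_+^3$ in $C^2$, which proves (i).

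Between the leaves $\tau$ and $\tau'$, every point with $\rho>4\rho_2$ has $\theta\in U$, and $\sigma\le2h_0$ for small $\varepsilon$. By Steps 2 and 3, $\Psi_1$ is good on this whole region.

**Step 5: gluing.** On $\sigma=0$ we have $\Psi_1=\Psi$ and $\partial_\sigma\Psi_1-\partial_\sigma\Psi=\nu/\varepsilon$. Lemma 2.4 gives $\langle\nu,\partial_\sigma\Psi\rangle>0$. Put $\sigma_1=\varepsilon t(\rho_2)$, and join $\Psi$ to $\Psi_1$ by Lemma 3.2 with $\omega<\min(\eta,\sigma_1)$. The result $\Psi'$ is good on $\Omega_{\tau'}$ and satisfies (ii).

It maps the leaf $\tau'$ onto $\partial K'$ by $\Gamma'(\theta)=\varrho(M\theta)M\theta$. Let $\nu'$ be the outer normal. The radial projections of $(1-r)\Gamma'+r\nu'$, $0\le r\le1$, are diffeomorphisms, because for $r<1$ these maps parametrize rescaled parallel bodies of $K'$. So $\nu'$ is isotopic to $M$, and hence to the identity.

On the leaf $\tau+\sigma_1$ we have $\Psi'=\rho_2M$ and
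$$D\Psi'v=\varepsilon^{-1}p(\rho_2)\,v_\sigma M+\rho_2\,dM\vartheta .$$
This gives (iii) when $\rho_1$ is large and $\varepsilon$ is small. □

We come to the flattening theorem.

**Theorem 3.4** *For a system of class $C^1$, the following are equivalent.*

(a) *Some complete smooth Riemannian metric on $\mathbb R^n$ is contracting.*

(b) *The system is stable, and in some inner product every $DV_i(0)$ has positive definite symmetric part and every $DT_j(0)$ has norm less than $1$.*

(c) *There is a smooth diffeomorphism $\Psi$ of $\mathbb R^n$ onto itself such that all $\Psi_*V_i$ are strongly monotone and all $\Psi T_j\Psi^{-1}$ are contractions in the Euclidean norm.*

*In particular, finitely many strongly monotone $C^1$ fields with a common zero on a Hadamard manifold are simultaneously conjugate to strongly monotone operators on Euclidean space.*

*Proof* If (c) holds, the metric $|\Psi x-\Psi y|$ gives (a). If (a) holds, metric balls are compact and $d(x,0)$ is comparable to $|x|$ on bounded sets. So the system is stable, and the metric tensor at $0$ is the inner product required in (b).

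Assume (b). Make a linear change of variables so that the inner product is the standard one, and apply Lemma 3.1 with $L_0=|x|$. Here $\Phi$ is the identity near $0$. So we may assume (3.2), and also that, on a ball about $0$, the identity map is good for some $\mu>0$ and $\|DT_j\|\le\kappa$ for some $\kappa\in(0,1)$.

By (3.2) and continuity, we can choose $s_{-1}<s_0<s_1<\cdots\to\infty$ such that $\{s\le s_1\}$ lies in that ball and
$$T_j\{s\le s_{k+1}\}\subset\{s\le s_{k-2}\}\qquad(k\ge1). \tag{3.4}$$
For $k\ge0$, choose $\delta_k>0$ smaller than half of each gap adjacent to $s_k$, and such that $a_i>\delta_k|X_i|$ on $s_{k-1}\le s\le s_{k+1}$. We construct convex charts over leaves $\tau_k$ with $\|\tau_k-s_k\|_{C^1}<\delta_k$. We start with the identity over $\tau_0=s_0$.

*Stage $k$.* Every leaf on the segment from $\tau_{k-1}$ to the constant $s_k$ has $b_i>0$. By compactness, for some $\Lambda$, all smooth leaves in a $C^2$ neighbourhood $\mathcal N$ of this segment are $\Lambda$-regular.

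Put $f=s_k-\tau_{k-1}>0$. As $A\to\infty$, the normalized kernels $\chi_q(\theta)$ form a rotation-invariant approximate identity on $\mathbb S$. Convolution with them commutes with derivatives along rotations, so the convolutions converge to $f$ in $C^2$. The map $q\mapsto\chi_q$ is continuous into $C^2$, so we may pass to Riemann sums. We obtain $A\ge4\Lambda$, points $q_1,\dots,q_r$ and weights $w_l>0$ such that $\sum_lw_l\chi_{q_l}$ is as close to $f$ in $C^2$ as we wish.

Take a large integer $J$ with all $w_l/J\le h_0$. Apply Lemma 3.3 with $(q,h)=(q_l,w_l/J)$ for $l=1,\dots,r$, and run this cycle $J$ times. An incomplete cycle contributes $O(1/J)$ in $C^2$. If $J$ is large and the tolerances $\eta$ are small, every intermediate leaf therefore lies in $\mathcal N$, and the last leaf $\tau_k$ is within $\delta_k$ of $s_k$.

Let $\Sigma_k$ be the leaf given by (iii) in the first application of stage $k$, with a constant $B=B_k\ge k$ to be specified. We take the tolerances so small that $\Sigma_k\subset\{s_{k-2}<s<s_k\}$. We also require that stage $k$ changes nothing on $\{s\le s_{k-2}\}$, and that no application changes anything on or below a leaf $\Sigma_l$ already constructed.

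The charts stabilize on compact sets to a map $\Psi$ that is good everywhere. By Lemma 2.4, $\Psi$ maps the region bounded by $\Sigma_k$ diffeomorphically onto a ball about $0$ of radius at least $k$. So $\Psi$ is a diffeomorphism of $\mathbb R^n$ onto itself, and each $\Psi_*V_i$ is $\mu$-strongly monotone.

*The mappings.* Write $|v|_g=|D\Psi v|$. Goodness gives $|D\varphi_1^tv|_g\le|v|_g$ for $t\ge0$. A point $x$ between $\Sigma_k$ and $\Sigma_{k+1}$ is carried to $\Sigma_k$ by $\varphi_1^t$ in a time bounded in terms of the system and $k$. Hence $|v|_g\ge c_kB_k|v|$ at $x$, where $c_k>0$ does not depend on the construction.

By (3.4), $T_jx$ lies in $\{s\le s_{k-2}\}$, where $\Psi$ was fixed before stage $k$. We can therefore choose $B_k$ so large that $|DT_jv|_g\le\kappa|v|_g$ at all such $x$.

Below $\Sigma_1$, the map $\Psi$ is the identity except in the collar $|s-s_0|\le\eta$ of the first application. The same flow argument gives $|v|_g\ge(1-o(1))|v|$ there as $\eta\to0$. Also $\Psi$ is the identity near $T_jx$. For small $\eta$ we get $|DT_jv|_g\le\frac{1+\kappa}2|v|_g$. This proves (c).

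The last assertion follows because a Hadamard manifold is diffeomorphic to $\mathbb R^n$. □

If one singular point is allowed, the condition on the linearizations disappears.

**Theorem 3.5** *Suppose that all $V_i$ and $T_j$ have directional derivatives at $0$. The system is stable if and only if there is a contracting Hadamard metric $d$ such that, for some $\kappa,C>0$,*
$$C^{-1}|x|^\kappa\le d(x,0)\le C|x|^\kappa\quad\text{near }0 .$$
*In that case $d$ can be chosen smooth and Riemannian off $0$, and isometric near $0$ to a Euclidean cone over a round sphere.*

*Proof* Suppose that $d$ exists. Its closed balls are compact by the Hopf–Rinow theorem, and $d(x,0)$ is comparable to $|x|^\kappa$ on bounded sets. This gives stability with $\lambda=\mu/\kappa$.

Conversely, let the system be stable. The rescalings $\varepsilon^{-1}V_i(\varepsilon x)$ and $\varepsilon^{-1}T_j(\varepsilon x)$ converge locally uniformly to positively homogeneous Lipschitz maps $V_i^0,T_j^0$. The products $S^0$ of the limit system are limits of rescaled products, so $|S^0x|\le C_1e^{-\lambda|S|}|x|$. Put
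$$W_0(x)=\sup_Se^{\lambda|S|/2}|S^0x| .$$
Since $W_0\ge|x|$, only products of bounded length matter. Thus $W_0$ is homogeneous and Lipschitz, and
$$dW_0(V_i^0)\ge\tfrac\lambda2W_0\ \text{ a.e.},\qquad W_0\circ T_j^0\le e^{-\lambda/2}W_0 .$$

Let $L_0(x)$ be the average of $W_0(Gx)$ over matrices $G$, against a smooth probability density concentrated near the identity. Then $L_0$ is homogeneous and smooth off $0$. The errors $GV_i^0(x)-V_i^0(Gx)$ and $GT_j^0x-T_j^0Gx$ are small multiples of $|x|$, so the two inequalities persist with weaker constants. They then pass to $V_i,T_j$ near $0$, which gives (3.1). (Homogeneous Lyapunov functions of this kind go back to Rosier 1992.)

By Lemma 3.1 we may assume (3.2). Choose positive continuous functions $\ell\ge1$, $a$ and $\gamma\le1$ of $s$, constant near $-\infty$, such that all the data are $\ell(s)$-Lipschitz on the ball of radius $e^{s+1}$, and
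$$\langle V_i(x),x\rangle\ge a(s)|x|^2,\qquad |T_jx|\le e^{s-\gamma(s)}\qquad(|x|=e^s).$$
Choose $\psi$ as in Lemma 2.3, with $\psi'$ so large that
$$a(s)\psi'(s)\ge\ell(s)+1,\qquad \gamma(s)\psi'(s-1)\ge\log\ell(s)+1 .$$

Along a trajectory of $-V_i$, infinitesimal Euclidean lengths grow at rate at most $\ell$, while the density $e^\psi$ decays at rate at least $a\psi'$. Under $T_j$, infinitesimal Euclidean lengths grow by a factor at most $\ell$, while the density is multiplied by at most $e^{-\gamma(s)\psi'(s-1)}$. Thus every product $S$ multiplies weighted lengths of curves by at most $e^{-|S|}$. The metric of Lemma 2.3 is therefore contracting.

Finally, transport this metric by $\Phi$. Since $\Phi$ is homogeneous near $0$, the Hölder estimate is preserved. □

The metrics just constructed fit the usual framework for (1.1).

**Corollary 3.6** *Let $d$ be a contracting metric constructed in Theorem 3.4 or 3.5, with rate $\mu$. Then*
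$$A_iz=\{[\gamma^{-1}\overrightarrow{zx}]:\gamma>0,\ \log_zx=\gamma V_i(z)\}$$
*is monotone, satisfies the range condition, and has $0$ as its only zero. Here $\log_zx$ is the initial velocity of the geodesic $[0,1]\to X$ from $z$ to $x$, and for $z=0$ the equation means $x=0$. Each resolvent $J_\gamma$ is $(1+\gamma\mu)^{-1}$-Lipschitz. Hence applying the $T_j$ and resolvents with $\gamma\ge\gamma_0>0$, in any order, gives linear convergence to $0$.*

*Proof* Differentiating $d(\varphi_i^tz,\varphi_i^tz')\le e^{-\mu t}d(z,z')$ at $t=0$ gives
$$\langle V_i(z),\log_zz'\rangle+\langle V_i(z'),\log_{z'}z\rangle\le-\mu\,d(z,z')^2 .$$
Angle comparison gives $\langle\overrightarrow{zx},\overrightarrow{zz'}\rangle\le\langle\log_zx,\log_zz'\rangle$. Hence $\langle z^*-z'^*,\overrightarrow{z'z}\rangle\ge\mu\,d(z,z')^2$ on the graph of $A_i$. So $A_i$ is monotone and has only the zero $0$. For $z\in J_\gamma x$ and $z'\in J_\gamma x'$, the same inequality becomes
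$$(1+\gamma\mu)\,d(z,z')^2\le\langle\overrightarrow{x'x},\overrightarrow{z'z}\rangle\le d(x,x')\,d(z,z').$$

For the range condition, fix $x$ and $\gamma$. Let $z_t$ be the fixed point of the contraction
$$z\mapsto\tfrac t{\gamma+t}\,x\oplus\tfrac\gamma{\gamma+t}\,\varphi_i^tz ,$$
where $\oplus$ denotes the geodesic convex combination. Then $d(z_t,0)\le d(x,0)$. Also $z_t$ lies on the geodesic from $\varphi_i^tz_t$ to $x$, and $d(z_t,\varphi_i^tz_t)=(t/\gamma)\,d(z_t,x)$.

Let $z$ be a limit point of $z_t$ as $t\to0$. If $z\ne0$, the metric is smooth near $z$, and passing to the limit gives $\log_zx=\gamma V_i(z)$. If $z=0$, then $x=0$, because the speed of the flow tends to $0$ at the origin. □

The next theorem shows that the cone point in Theorem 3.5 can be unavoidable.

**Theorem 3.7** *For each integer $D\ge1$ there is a stable pair of Lipschitz, positively homogeneous fields on $\mathbb R^n$ with the following property. In every contracting metric there are arbitrarily small $r$ such that the closed ball $B(0,r)$ contains $D+1$ points at mutual distances at least $r/4$.*

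*For $D=10^n$, this pair has a contracting Hadamard metric, but no contracting metric makes $\mathbb R^n$ isometric to a Riemannian manifold or a normed space.*

*Proof* Put $E=1+2D^D$. Choose distinct $\theta_0,\dots,\theta_D\in\mathbb S$ and a smooth $a\ge1$ on $\mathbb S$ with $a(\theta_j)=E^{2j}$. Let
$$V_1(x)=x,\qquad V_2(x)=a(x/|x|)\,x .$$
This pair is stable. Suppose that $d$ is contracting and that the conclusion fails for all small $r$.

The function $t\mapsto d(e^{-t}\theta_j,0)$ decreases strictly to $0$. For large $k$, let $t_j(k)$ be the time at which it equals $2^{-k}$, and put $\Delta_j(k)=t_j(k+1)-t_j(k)$. Contraction gives $\Delta_j(k)\le(\log2)/\mu$.

Consider the points $e^{-t}\theta_j$ with
$$t=t_j(k)+l\,\Delta_j(k+1)\le t_j(k+1),\qquad l=0,1,\dots$$
They lie in $B(0,2^{-k})$. Given two of them, apply $\varphi_1^t$ until the outer one is at distance $2^{-k-1}$ from $0$. The other is then at distance at most $2^{-k-2}$. So the points are $2^{-k-2}$-separated, and there are at most $D$ of them. Therefore $\Delta_j(k+1)/\Delta_j(k)>1/D$.

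The products $\prod_j\Delta_j(k)$ are bounded above. Hence there are arbitrarily large $k$ with $\prod_j\Delta_j(k+1)/\Delta_j(k)\le2$. For such $k$, each of these ratios is at most $2D^D$, so
$$\Delta_j(k)+\Delta_j(k+1)\le E\,\Delta_j(k)\qquad\text{for every }j.$$

Put $r=2^{-k}$ and $x_j=e^{-t_j(k)}\theta_j$. The point $x_j$ reaches distance $r/2$ from $0$ at time $\Delta_j(k)$ under the first flow, and at time $E^{-2j}\Delta_j(k)$ under the second. In either case it reaches distance $r/4$ within $E$ times that time.

For $i\ne j$, the ratio of the halving times of $x_i$ and $x_j$ changes by a factor $E^{2(j-i)}$ between the two flows. So for one of the flows these times differ by a factor of at least $E$. At some moment, one point is then within $r/4$ of $0$ while the other is at distance at least $r/2$. Hence $d(x_i,x_j)\ge r/4$ for all $i\ne j$, a contradiction.

Theorem 3.5 supplies the Hadamard metric. By volume comparison, a small ball of radius $r$ in an $n$-dimensional Riemannian manifold or normed space contains at most $10^n$ points that are $r/4$-separated. □

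## 4 Examples

We give three examples that can be checked by hand.

**Example 4.1** On $\mathbb C=\mathbb R^2$, let $V_\pm(z)=(1\pm i|z|^2)z$. The least eigenvalue of the symmetric part of $DV_\pm(z)$ is $1-|z|^2$, so neither field is monotone. In the Hadamard metric $e^{|z|^2}|dz|^2$, this eigenvalue increases by $\langle V_\pm(z),z\rangle=|z|^2$. Both fields thus become $1$-strongly monotone. By Theorem 3.4, a single smooth change of variables also makes both strongly monotone in the Euclidean plane.

**Example 4.2** On $\mathbb R^2$, let $2^{-1/2}\le\rho<1$ and
$$V_1(x)=x,\qquad T_1x=\rho x_1(1,1),\qquad T_2x=\rho x_2(1,-1).$$
Pairs of matrices of this kind were studied by Ando and Shih (1998). The maximum norm shows that the system is stable. In an inner product with Gram matrix $\begin{pmatrix}a&b\\b&c\end{pmatrix}$,
$$\|T_1\|^2\|T_2\|^2=\rho^4\,\frac{((a+c)^2-4b^2)\,ac}{(ac-b^2)^2}\ge4\rho^4\ge1 .$$
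So the system has a contracting Hadamard metric by Theorem 3.5, but no complete smooth Riemannian one by Theorem 3.4.

**Example 4.3** Strong monotonicity cannot be weakened to monotonicity in the last assertion of Theorem 3.4. In the hyperbolic plane, let $V_1$ generate the rotations about a point $o$. Let $V_2$ be the gradient of $\frac12\operatorname{dist}(\cdot,\ell)^2$, where $\ell$ is a geodesic line through $o$. Both fields are smooth and monotone, and $o$ is their only common zero.

Let $d$ be a metric with compact closed balls in which both flows are nonexpansive. The first flow is periodic, so the rotations are $d$-isometries. The hyperbolic projection $\pi$ onto $\ell$ is the limit of the second flow, so it is $d$-nonexpansive.

Fix $D$, and take $D$ points at angles $j\pi/(2D)$, $1\le j\le D$, on the hyperbolic circle of radius $r$ about $o$. They have a common $d$-distance $R(r)$ from $o$, and $R(r)\to\infty$. Given two of them, $x$ and $y$, rotate so that $x\in\ell$. Then $\pi y$ lies within hyperbolic distance $\operatorname{artanh}\cos(\pi/(2D))$ of $o$. Hence, for large $r$,
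$$d(x,y)\ge d(x,\pi y)\ge R(r)/2 .$$
Since $D$ is arbitrary, $d$ cannot be isometric to a Euclidean metric. No homeomorphism conjugates these two flows to nonexpansive semigroups of the Euclidean plane.
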